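\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,dsfont}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathds{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\uast}{u^\ast}
\newcommand{\dast}{d^\ast}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE\bf On the fold bifurcation under broadcast recommendations:\\ a proof by convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constant recommendation can make a social network bistable when its members discount advice that is far from their own opinion. Gr\"unter, Johansson, and Fontan described this effect as a fold bifurcation in a DeGroot model with Gaussian influence, for a connected symmetric network whose agents share a sensitivity $\alpha$. We give a short proof of their theorem in the same setting. One substitution turns the consensus equilibria other than the recommendation itself into a level set of a convex function that contains no model parameter. The minimum $\kappa\approx2.4554$ of this function gives the threshold $\uast=\sqrt{\kappa/\alpha}$, and convexity gives the exact number of consensus equilibria. The formula also corrects one clause of the original statement: $\uast\le1$ requires $\alpha\ge\kappa$, and $\alpha>2$ is not enough. The same function yields global exponential stability for all recommendations $0\le u<\uast$. Short proofs of the results on greedy targeted recommendations are included.
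\end{abstract}

\section{Introduction}\label{sec:intro}

People tend to accept advice that agrees with what they already believe, a phenomenon known as confirmation bias \cite{nickerson}. A recommendation that asks for a large change of opinion may therefore achieve less than a moderate one, and it is natural to ask where the transition occurs.

In opinion dynamics, the averaging model of DeGroot \cite{degroot} describes social influence without such a bias. Bounded-confidence models add it through a sharp cutoff \cite{hk} or a Gaussian weight \cite{deffuant}. Gr\"unter, Johansson, and Fontan \cite{gjf} combine averaging with a Gaussian response to recommendations. Their main theorem \cite[Theorem~1]{gjf} states that, as a constant broadcast recommendation $u$ increases through a threshold $\uast$, two additional consensus equilibria are created in a fold bifurcation. Their proof, the only earlier one we know, projects the dynamics onto the consensus line and imposes the fixed-point and tangency conditions together. This gives two candidate points, one of which is discarded by comparison with an inflection point of the Gaussian. The outcome is an implicit equation for $\uast$. The solvability of that equation and the number of equilibria away from $\uast$ are not established there.

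In this work, we solve the equilibrium equation for the parameter. In terms of the relative gap $d$ between recommendation and opinion, the equation reads
\[
\alpha u^2=\frac1d+\frac12+\frac d3+\frac{d^2}4+\cdots,\qquad 0<d<1,
\]
and the right-hand side is convex term by term. Our contributions are the following. First, this observation proves the main theorem (Theorem~\ref{thm:existence}). The threshold is a minimum value, so there is no nonlinear system to solve and no analysis of inflection points. We obtain every assertion of \cite[Theorem~1]{gjf} except the bound $\uast\le1$ for $2<\alpha<\kappa\approx 2.4554$, which we show to be false. Second, the same function proves the stability theorem \cite[Theorem~2]{gjf} and extends its global part to the sharp range $u<\uast$. Finally, and independently, we shorten the proofs on greedy targeting \cite[Theorems~3--5]{gjf} and obtain an exponential rate.

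Solving for the parameter along a branch of equilibria is a standard device, and the resulting function is known in another field. One third of its minimum is the threshold for a $2$-core in random $3$-uniform hypergraphs \cite{molloy}, and it appears in our coordinate as a special case of \cite[eq.~(5)]{rink}. We use no result from that literature. From \cite{gjf} we keep the ideas of restricting to the consensus line, checking the textbook fold conditions, computing the Jacobian spectrum at consensus, and comparing trajectories by induction. None of its results is assumed.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:broadcast} contains the proof of the main theorem and the stability analysis, and Section~\ref{sec:greedy} treats targeted policies. Section~\ref{sec:example} gives numerical values, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} The all-ones vector is $\1$, the maximum norm is $\|\cdot\|_\infty$, and vectors are compared entry by entry. The subscripts $\xi$ and $u$ on a function denote partial derivatives.

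\section{Model and Problem Formulation}\label{sec:model}

The model of \cite{gjf} has opinions $x(t)\in\X^n$ and recommendations $u(t)\in\U^n$, where $\X=\U=[-1,1]$. Agent $i$ updates according to
\begin{equation}\label{eq:model}
x_i(t+1)=a\,(Wx(t))_i+(1-a)\,\psi(x_i(t),u_i(t)),
\end{equation}
with $a\in(0,1)$ and the influence function
\[
\psi(\xi,u)=u\,e^{-\alpha(u-\xi)^2}.
\]
The standing hypotheses of \cite{gjf} are in force throughout.

\begin{assumption}
The matrix $W$ is symmetric and nonnegative, $W\1=\1$, and its graph is connected. All agents have the same sensitivity $\alpha>0$.
\end{assumption}

Thus $\|Wx\|_\infty\le\|x\|_\infty$, the eigenvalues of $W$ lie in $[-1,1]$, and the eigenvalue $1$ is simple by the Perron--Frobenius theorem. Since $|\psi(\xi,u)|\le|u|$, trajectories remain in $\X^n$.

We use the same notion of a fold as \cite{gjf}, taken from \cite[Ch.~4--5]{kuznetsov}. A smooth family of scalar maps $\xi\mapsto f(\xi,u)$ has a \emph{fold bifurcation} at a fixed point where
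\begin{equation}\label{eq:fold}
f_\xi=1,\qquad f_{\xi\xi}\ne0,\qquad f_u\ne0 .
\end{equation}
For maps of $\R^n$, the Jacobian must have a simple eigenvalue $1$ and no other eigenvalue of modulus one, and \eqref{eq:fold} must hold on a center manifold.

The problem is to find the consensus equilibria $\xi\1$ of \eqref{eq:model} and their stability under a constant broadcast, and then to steer the opinions to the target $\1$ with individual recommendations.

\section{Time-invariant broadcast recommendations}\label{sec:broadcast}

Let $u(t)=u\1$ for all $t$. The admissible range in \cite{gjf} is $u\in\U_+:=[0,1]$. Since \eqref{eq:model} defines a smooth map of $\R^n$ for every $u$, we allow all $u\ge0$ and then determine when the threshold lies in $\U_+$. The analysis rests on the function
\begin{equation}\label{eq:H}
H(d):=\frac{-\ln(1-d)}{d^2}=\sum_{k\ge1}\frac{d^{k-2}}{k},\qquad 0<d<1 .
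\end{equation}

\begin{lemma}\label{lem:H}
The function $H$ tends to $+\infty$ at both ends of $(0,1)$, and there is a point $\dast$ such that $H'(d)$ has the sign of $d-\dast$. Moreover, $\dast>1/2$ and $\kappa:=H(\dast)=\min H>2$.
\end{lemma}
\begin{proof}
The limits are clear from \eqref{eq:H}, and termwise differentiation gives $H''(d)\ge2/d^3>0$. This proves the first claim. Differentiating $d^2H(d)=-\ln(1-d)$ gives
\begin{equation}\label{eq:Hprime}
2d(1-d)H(d)=1-d^2(1-d)H'(d).
\end{equation}
At $d=1/2$ the left side is $\ln4>1$, so $H'(1/2)<0$ and $\dast>1/2$. At $d=\dast$ we get $\kappa=1/(2\dast(1-\dast))>2$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[Existence]\label{thm:existence}
Let $u(t)=u\1$ with $u\ge0$, and set $\uast:=\sqrt{\kappa/\alpha}$.

(i) The point $u\1$ is an equilibrium of \eqref{eq:model}.

(ii) There is no other consensus equilibrium if $u<\uast$, exactly one other if $u=\uast$, and exactly two others if $u>\uast$. At $u=\uast$ the system undergoes a fold bifurcation. The threshold $\uast$ is the unique solution $u>\sqrt{2/\alpha}$ of
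\begin{equation}\label{eq:threshold}
\xi_-(u)=u\,e^{-\alpha(u-\xi_-(u))^2},
\end{equation}
where $\xi_-(u):=\frac u2-\sqrt{\frac{u^2}4-\frac1{2\alpha}}$. It lies in $\U_+$ if and only if $\alpha\ge\kappa$.
\end{theorem}
\begin{proof}
\emph{Equilibria.} Since $W\1=\1$, the system maps $\xi\1$ to $f(\xi,u)\1$, where $f=a\xi+(1-a)\psi$. Hence $\xi\1$ is an equilibrium if and only if $\xi=\psi(\xi,u)$. One solution is $\xi=u$, which proves (i). Any other solution has $0<\xi<u$, so we write $\xi=u(1-d)$ with $0<d<1$. The equation becomes $1-d=e^{-\alpha u^2d^2}$, that is,
\begin{equation}\label{eq:level}
H(d)=\alpha u^2 .
\end{equation}
By Lemma~\ref{lem:H}, this has zero, one, or two solutions according as $\alpha u^2$ is less than, equal to, or greater than $\kappa$.

\emph{Fold.} We have $\psi_\xi=2\alpha(u-\xi)\psi$. At a solution of \eqref{eq:level}, identity \eqref{eq:Hprime} therefore gives
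\begin{equation}\label{eq:slope}
\psi_\xi=2\alpha\xi(u-\xi)=1-d^2(1-d)H'(d).
\end{equation}
So $\psi_\xi=1$ exactly when $d=\dast$, that is, when $u=\uast$. At that point
\begin{align*}
\psi_{\xi\xi}&=2\alpha\big((u-\xi)\psi_\xi-\psi\big)=2\alpha\uast(2\dast-1)>0,\\
\psi_u&=\psi/u-\psi_\xi=-\dast<0,
\end{align*}
so $f$ satisfies \eqref{eq:fold}. The Jacobian of \eqref{eq:model} there is $aW+(1-a)I$. It has the simple eigenvalue $1$ with eigenvector $\1$, and its other eigenvalues lie in $[1-2a,1)\subset(-1,1)$. The invariant consensus line is thus a center manifold, and the full system has a fold.

\emph{Threshold.} Since $\kappa>2$, we have $\uast>\sqrt{2/\alpha}$. The number $\xi_-(u)$ is the root of $2\alpha\xi(u-\xi)=1$ in $(0,u/2)$. Hence \eqref{eq:threshold} says that there is an equilibrium with $\psi_\xi=1$ and $d>1/2$. By \eqref{eq:slope} and $\dast>1/2$, this holds if and only if $u=\uast$. Finally, $\uast\le1$ means $\alpha\ge\kappa$.
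\end{proof}

\begin{remark}\label{rem:correction}
In \cite[Theorem~1(ii)]{gjf} it is asserted that \eqref{eq:threshold} has a solution in $(\sqrt{2/\alpha},1]$ whenever $\alpha>2$. For $\alpha\ge\kappa$, Theorem~\ref{thm:existence} contains the whole original statement (for $\alpha=\kappa$ the fold is at the endpoint $u=1$). On the nonempty interval $2<\alpha<\kappa$, the only solution exceeds $1$, so the clause $\uast\le1$ is false. In that case the fold lies outside $\U_+$, and $u\1$ is the only consensus equilibrium for every $u\in\U_+$.
\end{remark}

Stability also follows from $H$. The inequality $H\ge\kappa$ gives the global statement, and the sign of $H'$ gives the local one.

\begin{theorem}[Stability]\label{thm:stability}
Let $u(t)=u\1$ with $u\in\U_+$.

(i) If $u<\uast$, then every trajectory satisfies
\[
\|x(t)-u\1\|_\infty\le\Big(a+(1-a)\frac{u}{\uast}\Big)^t\,\|x(0)-u\1\|_\infty .
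\]
In particular, $u\1$ is the only equilibrium, and it is globally exponentially stable.

(ii) If $u>\uast$, write the consensus equilibria as $\xi_{\rm s}\1$, $\xi_{\rm us}\1$, and $u\1$, with $\xi_{\rm s}<\xi_{\rm us}<u$. Then $\xi_{\rm s}\1$ and $u\1$ are locally asymptotically stable, and $\xi_{\rm us}\1$ is unstable.
\end{theorem}
\begin{proof}
(i) For $s>0$, the inequality $H(1-e^{-s^2})\ge\kappa$ reads $1-e^{-s^2}\le s/\sqrt\kappa$, which also holds at $s=0$. Taking $s=\sqrt\alpha\,|y-u|$ gives
\[
|\psi(y,u)-u|\le\frac{u}{\uast}\,|y-u|\qquad\text{for all }y\in\R .
\]
Subtract $u$ from \eqref{eq:model}, use $\|Wx-u\1\|_\infty\le\|x-u\1\|_\infty$, and iterate.

(ii) At a consensus equilibrium the Jacobian is $aW+(1-a)pI$, where $p=\psi_\xi=2\alpha\xi(u-\xi)\ge0$. Its eigenvalues are at least $-a>-1$, and the largest is $a+(1-a)p$. The equilibrium is therefore asymptotically stable if $p<1$ and unstable if $p>1$. At $\xi=u$ we have $p=0$. The points $\xi_{\rm s}$ and $\xi_{\rm us}$ correspond to $d>\dast$ and $d<\dast$, so \eqref{eq:slope} gives $p<1$ and $p>1$, respectively.
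\end{proof}

\begin{remark}
Global stability is proved in \cite[Theorem~2(i)]{gjf} for $u<\sqrt{e/(2\alpha)}$, a smaller range because $e/2<2<\kappa$. The range $u<\uast$ cannot be enlarged, since a second equilibrium exists for every $u\ge\uast$.
\end{remark}

In terms of the application, a broadcast is eventually adopted from every initial state exactly when $\alpha u^2<\kappa$. This condition involves neither the network nor the social weight $a$.

\section{Time-varying targeted recommendations}\label{sec:greedy}

We turn to the remaining theorems of \cite{gjf}, which are not needed for the results above. For a design value $\beta>0$, let $\psi^\beta(y,v):=ve^{-\beta(v-y)^2}$, so that $\psi=\psi^\alpha$. The greedy policy of \cite{gjf} is $u_i(t)=g_\beta(x_i(t))$, where
\[
g_\beta(y):=\min\Big\{1,\ \tfrac y2+\sqrt{\tfrac{y^2}4+\tfrac1{2\beta}}\Big\}\in(0,1].
\]
This value maximizes $\psi^\beta(y,\cdot)$ on $\U$. Indeed, $v\le0$ gives $\psi^\beta\le0$, while for $v>0$ the function $\ln\psi^\beta=\ln v-\beta(v-y)^2$ is concave and is stationary where $2\beta v(v-y)=1$. Both parts of the next theorem follow by comparing this maximizer with one convenient competitor.

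\begin{theorem}[Greedy Optimality and Robust Convergence]\label{thm:greedy}
Let $x(t)$ be the trajectory of \eqref{eq:model} under $g_\beta$, with $x(0)\in\X^n$.

(i) If $\beta=\alpha$, then $x(t)\ge\tilde x(t)$ for all $t$ and every trajectory $\tilde x$ with inputs in $\U^n$ and $\tilde x(0)=x(0)$. Hence, for every $T$, the policy maximizes $c(x(T))$ for every componentwise increasing $c$, and it minimizes $\|x(T)-\1\|_2$.

(ii) If $\beta\ge\alpha$, then
\[
\|x(t)-\1\|_\infty\le\Big(1-\frac{1-a}{(1+2\beta)^2}\Big)^t\,\|x(0)-\1\|_\infty .
\]
\end{theorem}
\begin{proof}
(i) Let $y\le y'$ in $\X$. Put $v=g_\alpha(y)$ and shift it to $v'=\min\{1,v+y'-y\}$. Then $0<v\le v'\le1$ and $|v'-y'|\le|v-y|$. For every $w\in\U$, it follows that
\[
\psi(y,w)\le\psi(y,v)\le\psi(y',v')\le\psi(y',g_\alpha(y')).
\]
As $W$ is nonnegative, $\tilde x(t)\le x(t)$ implies $\tilde x(t+1)\le x(t+1)$. By induction $\tilde x(T)\le x(T)\le\1$ for all $T$, which gives the claims.

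(ii) Let $\theta=1/(1+2\beta)$. For $y\in\X$, put $v=y+\theta(1-y)\in\U$. Then
\[
\psi(y,g_\beta(y))\ge\psi^\beta(y,g_\beta(y))\ge\psi^\beta(y,v)\ge v-\beta(v-y)^2,
\]
where the last step uses $v(1-e^{-s})\le s$ for $v\le1$ and $s\ge0$. Since $0\le1-y\le2$ and $2\beta\theta=1-\theta$,
\begin{align*}
0\le1-\psi(y,g_\beta(y))&\le(1-\theta)(1-y)+\beta\theta^2(1-y)^2\\
&\le(1-\theta^2)(1-y).
\end{align*}
Each step of \eqref{eq:model} thus multiplies $\|x-\1\|_\infty$ by at most $a+(1-a)(1-\theta^2)=1-(1-a)\theta^2$.
\end{proof}

Part (i) recovers \cite[Theorem~3 and Corollary~1]{gjf}. Part (ii) with $\beta=\alpha$ gives \cite[Theorem~4]{gjf}. If the sensitivity is only known to lie in $[\alpha^-,\alpha^+]$, the choice $\beta=\alpha^+$ gives \cite[Theorem~5]{gjf}.

\section{Numerical example}\label{sec:example}

The values in this section are illustrations and are not used in the proofs. By \eqref{eq:Hprime}, $\dast$ is the root in $(0,1)$ of $d=-2(1-d)\ln(1-d)$. This gives
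\[
\dast\approx0.7153,\qquad\kappa\approx2.4554,\qquad\uast\approx1.5670/\sqrt\alpha .
\]
For $\alpha=4$, the fold occurs at $\uast\approx0.7835$ and $\xi=\uast(1-\dast)\approx0.2230$, in agreement with \cite[Fig.~1]{gjf}. Theorem~\ref{thm:stability} gives global stability for all $u$ below this threshold, whereas the earlier condition stops at $\sqrt{e/8}\approx0.5829$. For $\alpha=2.25$ we find $\uast\approx1.045>1$, an instance of Remark~\ref{rem:correction}.

\section{Conclusion}\label{sec:conclusion}

For connected symmetric networks with a common sensitivity, the bifurcation theorem of \cite{gjf} reduces to the convexity of the series \eqref{eq:H}. Its level sets give the additional consensus equilibria, its minimum gives the threshold, and its slope decides their stability. The argument also shows that the fold lies in the admissible range exactly when $\alpha\ge\kappa$. Disagreement equilibria for $u\ge\uast$ and bifurcations with heterogeneous sensitivities are not treated here.

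\begin{thebibliography}{9}

\bibitem{nickerson}
R.~S. Nickerson, ``Confirmation bias: A ubiquitous phenomenon in many guises,'' \emph{Review of General Psychology}, vol.~2, no.~2, pp.~175--220, 1998.

\bibitem{degroot}
M.~H. DeGroot, ``Reaching a consensus,'' \emph{Journal of the American Statistical Association}, vol.~69, no.~345, pp.~118--121, 1974.

\bibitem{hk}
R.~Hegselmann and U.~Krause, ``Opinion dynamics and bounded confidence: Models, analysis and simulation,'' \emph{Journal of Artificial Societies and Social Simulation}, vol.~5, no.~3, 2002.

\bibitem{deffuant}
G.~Deffuant, F.~Amblard, and G.~Weisbuch, ``Modelling group opinion shift to extreme: The smooth bounded confidence model,'' arXiv preprint, 2004.

\bibitem{gjf}
P.~Gr\"unter, K.~H. Johansson, and A.~Fontan, ``On personal recommendations in social networks,'' arXiv:2609.17011, 2026.

\bibitem{molloy}
M.~Molloy, ``The pure literal rule threshold and cores in random hypergraphs,'' in \emph{Proc. 15th ACM--SIAM Symposium on Discrete Algorithms}, 2004, pp.~672--681.

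\bibitem{rink}
M.~Rink, ``On thresholds for the appearance of 2-cores in mixed hypergraphs,'' arXiv:1204.2131, 2012.

\bibitem{kuznetsov}
Y.~A. Kuznetsov, \emph{Elements of Applied Bifurcation Theory}, 4th~ed. Springer, 2023.

\end{thebibliography}

\end{document}
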